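# A LOWER BOUND FOR RANDOMIZED DISCRETIZATION STRATEGIES IN CONVEX SEMI-INFINITE MINIMAX PROBLEMS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing the maximum, over an interval, of a family of smooth convex functions of $n$ variables which is $K$-Lipschitz in its index. Computing this maximum to accuracy $\varepsilon$ takes one *sweep* of about $K/\varepsilon$ evaluations. The diagonalization strategies of He and Polak solve strongly convex problems in a number of sweeps which is independent of $\varepsilon$ but grows with the condition number $\kappa$. We prove that no method based on local evaluations, even a randomized one, can reduce this number to an absolute constant. For large $d=\min\{n,\kappa\}$ and all sufficiently small $\varepsilon$, at least $c\sqrt{\ln d}/\ln\ln d$ sweeps are needed in the worst case. We also show that, when only evaluations are counted, $O(\ln^2 2\kappa)$ sweeps suffice as $\varepsilon\to0$. Thus, for $n\ge\kappa$, the optimal number of sweeps at high accuracy is unbounded but polylogarithmic in $\kappa$. Its exact order remains open.

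**KEY WORDS:** diagonalization, semi-infinite minimax problems, oracle complexity, randomized algorithms.

## 1. INTRODUCTION

A design specification which must hold over an interval of times or frequencies leads to a problem of the form

$$\min_{x\in X}\ \max_{\eta\in[0,1]}\phi(x,\eta).\tag{1.1}$$

If all that is known about $\phi(x,\cdot)$ is a Lipschitz constant $K$, then checking one design to accuracy $\varepsilon$ takes on the order of $K/\varepsilon$ evaluations. We call $K/\varepsilon$ evaluations a *sweep*.

He and Polak [He.1] apply an algorithm with linear rate $\theta$ on successively finer grids, and optimize the grids and the iteration counts. When the work per iteration is proportional to the size of the grid, their strategies take $O(1/(1-\theta))$ sweeps, however small $\varepsilon$ is. For smooth, strongly convex problems with condition number $\kappa$, the accelerated minimax method in [Nes.1, Section 2.3] brings this to $O(\sqrt\kappa)$. We ask whether a better method could remove this factor altogether, so that finding a design would cost only a constant multiple of checking one.

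Earlier work is of two kinds. The first optimizes precision schedules for given classes of algorithms [Roy.1, Wei.1, Van.1], and so does not restrict other algorithms. The second proves oracle lower bounds. The bound in [Gla.1], for finite maxima with many nearly active components, amounts to at most one pass over the components. In [Pai.1], a gradient of accuracy $\delta$ costs $\delta^{-\gamma}$, and for $\gamma>2$ convex optimization is shown to cost as little as one evaluation. At the threshold $\gamma=2$ the upper bound there has a squared logarithm, while the lower bound is still the cost of one evaluation.

Closest to our work is [Car.1], where the links of a chain are hidden among finitely many unrelated functions, forcing polynomially many passes. Lipschitz dependence on the index obstructs this construction. The links of a chain of length $m$ have height about $m\varepsilon$, and hence width $m\varepsilon/K$. Each is found in about $K/(m\varepsilon)$ evaluations, so the entire chain costs one sweep. We know of no earlier lower bound for randomized methods on the convex problem (1.1) which exceeds a constant number of sweeps.

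We obtain such a bound by nesting chains. A method which advances along a chain must keep moving its iterate. We show that on some time scale it rarely looks back. On that scale it misses some members of a large family of narrow peaks which switch on and off as the iterate moves. Behind each such peak lies another copy of the construction, on which the method has made no progress. With $r$ levels of nesting, the loss is of order $r$ sweeps.

In Section 2 we state the results. In Sections 3 and 4 we define and analyze a search game, and in Section 5 we convert it into a smooth convex problem. Hidden chains [Nem.1, Car.1] and smoothing by infimal convolution [Guz.1] are known devices; the nesting and its analysis are the new part. In Section 6 we give upper bounds, which show that the lower bound cannot be raised beyond a power of the logarithm.

## 2. THE COMPLEXITY PROBLEM

Let $X\subset\mathbb R^n$ be a compact convex set of diameter $D$ which contains the ball with center $x_0$ and radius $D_0>0$. We consider

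$$\mathbf P:\ \hat\psi\triangleq\min\{\psi(x)\mid x\in X\},\qquad\psi(x)\triangleq\max_{\eta\in[0,1]}\phi(x,\eta).\tag{2.1}$$

Let $K,L>0$, $0\le\mu\le L$ and $\kappa\triangleq L/\mu\in[1,\infty]$.

**Assumption 2.1.** For every $x\in\mathbb R^n$, the function $\phi(x,\cdot)$ is $K$-Lipschitz. ■

**Assumption 2.2.** For every $\eta$, the function $\phi(\cdot,\eta)-\frac\mu2\|\cdot\|^2$ is convex, and $\nabla_x\phi(\cdot,\eta)$ is $L$-Lipschitz. ■

**Definition 2.1.** An *evaluation* returns $\phi(x,\eta)$ and $\nabla_x\phi(x,\eta)$ at a chosen pair $(x,\eta)$. A *method* knows $X,K,L,\mu,\varepsilon$, chooses its evaluations adaptively, and may use randomness. We denote by $Q(\varepsilon)$ the least number of evaluations within which some method returns, for every $\phi$ satisfying Assumptions 2.1 and 2.2, a point $x\in X$ such that $\psi(x)\le\hat\psi+\varepsilon$ with probability at least $2/3$. ■

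This model includes open- and closed-loop diagonalization. It also allows $x$ to change at every evaluation. Below, $c$, $C$ and $d_0$ are positive absolute constants.

**Theorem 2.1.** If $d\triangleq\min\{n,\ \kappa,\ K/\varepsilon,\ LD_0^2/\varepsilon\}\ge d_0$, then

$$Q(\varepsilon)\ \ge\ c\,\frac K\varepsilon\,\frac{\sqrt{\ln d}}{\ln\ln d}.\tag{2.2}$$

This remains true if each evaluation reveals the germ of $\phi$ at $(x,\eta)$, in both variables. ■

**Theorem 2.2.** Let $0<\varepsilon\le K/2$, $\Delta\triangleq2K+LD^2$ and $B\triangleq\lceil3n\ln(4\Delta/\varepsilon)\rceil$. Then

$$Q(\varepsilon)\le C\,[(K/\varepsilon)\ln B+B^4].\tag{2.3a}$$

If $\mu>0$, then, with the other data fixed,

$$\limsup_{\varepsilon\to0}\ \varepsilon Q(\varepsilon)/K\le C\ln^2(2\kappa).\tag{2.3b}$$

■

The following consequences are immediate.

**Corollary 2.1.** (i) If $d_0\le\kappa\le n$, then for all sufficiently small $\varepsilon$ the optimal number of sweeps, $\varepsilon Q(\varepsilon)/K$, lies between constant multiples of $\sqrt{\ln\kappa}/\ln\ln\kappa$ and $\ln^2\kappa$.

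(ii) If $X$ is the unit ball, $K=L=1$, $\mu=0$, $n\ge d_0$ and $\varepsilon=n^{-5}$, then it lies between constant multiples of $\sqrt{\ln n}/\ln\ln n$ and $\ln n$. In particular, there is no dimension-free $O(1/\varepsilon)$ bound for smooth convex problems. ■

## 3. A SEARCH GAME

Let $\mathcal N$ be a rooted forest with $M$ nodes. Each node $i$ has a hidden *key* $s_i\in\{1,\dots,R\}$ and a hidden *location* $\eta_i\in[0,1]$. All of these are independent and uniformly distributed.

A *guess* is a vector $\sigma\in\{1,\dots,R\}^{\mathcal N}$. Each node has a weight $\beta_i(\sigma)\in[0,\Omega]$, which is a known function of the guess. Let $A_i(\sigma)$ be the indicator that $\sigma$ agrees with $s$ at all proper ancestors of $i$, and let

$$E_i(\sigma)\triangleq A_i(\sigma)\,\mathbf 1[\sigma_i\ne s_i].\tag{3.1}$$

Thus $E_i$ indicates that the first error on the path to $i$ occurs at $i$. For a measure $\pi$ on guesses, we write $\pi[f]\triangleq\sum_\sigma\pi(\sigma)f(\sigma)$.

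**Search Game 3.1.**

*Data:* A number $N>0$ and a number of moves $T$.

*Step 0:* No node is *found*. A node is *open* if it is not found but all its proper ancestors are.

*Step 1:* At move $\tau=1,\dots,T$, the player chooses a probability measure $\pi_\tau$ on guesses and a point $\xi_\tau\in[0,1]$. Every node $i$ which is open before the move and satisfies

$$N|\xi_\tau-\eta_i|\le\pi_\tau[\beta_iA_i]\tag{3.2}$$

is found, and its key and location are disclosed.

*Step 2:* The player names a probability measure $\pi_{T+1}$, and wins if

$$\pi_{T+1}[\beta_iE_i]\le1\quad\text{for all }i\in\mathcal N.\tag{3.3}$$

■

We now specify the forest. For an integer $r\ge8$, set

$$P=8r,\quad q=P^3,\quad S=\lceil8P\ln P\rceil,\quad H=P^{S+5},\quad R=2^{P^3},\quad g=2^{-6},\quad\gamma=g/16.\tag{3.4}$$

A *chain* is a downward path of $PH$ nodes, called *gates*. A set $J$ of its gates has *length* $|J|\triangleq\#J/H$, so the chain has length $P$. For $0\le j\le S$, we divide the chain into consecutive *windows of level $j$*, with $P^{j+4}$ gates each. A window of level $S$ has length $1/P$. A window $J$ of level $j\ge1$ consists of $P$ consecutive windows $J_1,\dots,J_P$ of level $j-1$, called its *parts*.

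For each $j\ge1$, take from Lemma A.1 a list $\mathcal H_j$ of maps from strings of $P^{j+3}$ keys to $\{1,\dots,q\}$. Any two distinct strings collide under at most a fraction $2/q$ of these maps.

**Definition 3.1.** A *type* is a quadruple $(J,h,b,a)$, where $J$ is a window of some level $j\ge1$, $h\in\mathcal H_j$, $b\in\{1,\dots,q\}^P$ and $a\in\{0,1/q,\dots,1\}^P$. Its *reading* is $\chi(\sigma)\triangleq a_l$, where $l$ is the least index with $h(\sigma|_{J_l})\ne b_l$. If there is no such index, $\chi(\sigma)\triangleq0$. ■

A reading does not depend on $s$. Nevertheless, for the right $b$ and most $h$, it identifies the part of $J$ in which a guess first errs.

**Definition 3.2.** Every chain $v$ has a rank and a weight function $\omega_v$, and its gates have $\beta_i\triangleq H\omega_v$. We start with a *top chain* of rank $r$ and weight $1$.

For each chain $v$ of positive rank and each of its types $(J,h,b,a)$, we add $4^P$ nodes called *traps*. They have the same proper ancestors as the first gate of $J$. Below each trap we attach a new chain $v'$, whose rank is one less than that of $v$, and set

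$$\omega_{v'}\triangleq\omega_v\chi/|J|,\qquad\beta_{\rm trap}\triangleq P\omega_{v'},\tag{3.5}$$

where $\chi$ is the reading of the type. ■

All node weights are at most $\Omega\triangleq H^{r+1}$. Both $H$ and the number of traps per chain are $\exp(O(P\ln^2P))$. Hence

$$\ln(M\Omega)=O(P^2\ln^2P).\tag{3.6}$$

For $\tau\le T+1$, call a guess *lucky at time $\tau$* if it agrees with $s$ at some node not found in the first $\tau-1$ moves. Let $\lambda_\tau$ be the $\pi_\tau$-mass of the lucky guesses, and let $\pi'_\tau$ be the restriction of $\pi_\tau$ to the other guesses.

Call a gate $i$ *fast* if it is found and $N^{-1}\sum_\tau\pi_\tau[\beta_iA_i]\le1/4$. Here the sum runs over the moves at which $i$ is open, including the one which finds it.

**Lemma 3.1.** Suppose that $r$ exceeds an absolute constant and $T\le PN$. For any player, the following all hold with probability at least $9/10$.

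(i) $(\Omega/N)\sum_{\tau\le T}\lambda_\tau\le g$, and $\lambda_{T+1}\le1/2$.

(ii) If node $i$ has a proper ancestor not found before move $\tau$, then $N|\xi_\tau-\eta_i|\ge\pi_\tau[\beta_iE_i]$.

(iii) In each window of level $0$, at most three quarters of the gates are fast.

(iv) Consider any $t\le T$, any chain and any of its types, and let $\beta$ and $A$ be the functions common to the traps of that type. If the set

$$\{\eta\in[0,1]\mid N|\xi_\tau-\eta|>\pi_\tau[\beta A]\ \text{ for all }\tau\le t\}$$

has measure at least $2^{-P-1}$, then some trap of that type is not found in the first $t$ moves. ■

The proof is in the Appendix.

## 4. A LOWER BOUND FOR THE GAME

**Theorem 4.1.** If (i)–(iv) of Lemma 3.1 hold and the player wins, then $T>2^{-12}rN$. ■

Throughout this section we fix such an outcome, so the argument is deterministic. Let $\pi^*\triangleq\pi'_{T+1}$; this measure also satisfies (3.3). For a chain $v$ with first gate $i$, let $A_v\triangleq A_i$ and

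$$U_v\triangleq\frac1N\sum_{\tau\le T}\pi'_\tau[\omega_vA_v],\qquad u_v\triangleq\pi^*[\omega_vA_v].\tag{4.1}$$

These measure the work spent on $v$ and the mass which the answer sends into $v$. We will prove that every chain of rank $k$ satisfies

$$U_v\ge\gamma k\,(\min\{u_v,1\}-1/P).\tag{4.2}$$

Fix a chain $v$. For a set $J$ of its gates, let $E_J\triangleq\sum_{i\in J}E_i$ and

$$p_\tau(J)\triangleq\pi'_\tau[\omega_vE_J],\qquad p^*(J)\triangleq\pi^*[\omega_vE_J],\qquad W(J,t)\triangleq\frac1N\sum_{\tau\le t}p_\tau(J).\tag{4.3}$$

By (3.3),

$$p^*(J)\le|J|.\tag{4.4}$$

A window $J$ is *completed* if all its gates are found. In that case let $t(J)$ be the move which finds its last gate, and let $w(J)\triangleq W(J,t(J))$.

**Lemma 4.1.** Every completed window satisfies $w(J)\ge g|J|$.

**Proof:** While a gate $i$ is open, every guess which is not lucky errs at $i$. Hence $\pi_\tau[\beta_iA_i]\le Hp_\tau(\{i\})+\Omega\lambda_\tau$. By Lemma 3.1(i), a gate of $J$ which is not fast contributes at least $(1/4-g)/H\ge1/(8H)$ to $w(J)$. By Lemma 3.1(iii), at least a quarter of the gates of $J$ are of this kind. ■

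Call a part $J_l$ of a completed window $J$ *calm* if

$$W(J_l,t(J))\le(1+1/P)\,w(J_l).\tag{4.5}$$

In other words, the player spends little work on $J_l$ between completing $J_l$ and completing $J$. Let $\mathcal J$ be the union of the completed windows of level $S$ in $v$.

**Lemma 4.2.** Suppose that $\mathcal J\ne\emptyset$ and $U_v\le\gamma r$. Then, for some $j\in\{1,\dots,S\}$, at least half of all the parts of the level-$j$ windows in $\mathcal J$ are calm.

**Proof:** Let $\zeta_j$ be the average of $\ln[w(J)/(g|J|)]$ over the level-$j$ windows in $\mathcal J$. Lemma 4.1 gives $\zeta_0\ge0$. Since $|\mathcal J|\ge1/P$, concavity of the logarithm gives

$$\zeta_S\le\ln\frac{U_v}{g|\mathcal J|}\le2\ln P.$$

The number $w(J)/|J|$ is the average over $l$ of $W(J_l,t(J))/|J_l|$. By concavity again, $\zeta_j-\zeta_{j-1}$ is at least the average of $\ln[W(J_l,t(J))/w(J_l)]$ over the parts of the level-$j$ windows. These logarithms are nonnegative, and they exceed $1/(2P)$ for parts which are not calm. If the lemma were false, we would have $\zeta_S>S/(4P)\ge2\ln P$. ■

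The next lemma shows that some of the work spent on calm parts does not help on the chains below.

**Lemma 4.3.** Let $v$ have rank $k\ge1$, suppose that (4.2) holds for all chains of rank $k-1$, and let $c_k\triangleq\gamma(k-1)$. Let $J$ be a completed window of level $j\ge1$, a fraction $\theta$ of whose parts are calm. Then

$$W(J,T)\ge c_k\,p^*(J)+(4\theta-1)\gamma|J|.\tag{4.6}$$

**Proof:** By (4.4), the right-hand side is at most $r|J|$. We may therefore assume that $W(J,T)\le r|J|$.

*(a) Choice of $h$ and $b$.* Given $h\in\mathcal H_j$, set $b_l=h(s|_{J_l})$. Call a guess *misread* if, for some $l$, $E_{J_l}(\sigma)=1$ and $h(\sigma|_{J_l})=b_l$. Let $m_\tau\triangleq\pi'_\tau[\omega_v\mathbf 1_{\rm misread}]$. Each guess is misread for at most a fraction $2/q$ of the maps. Hence we can fix $h$ so that

$$m\triangleq\frac1N\sum_{\tau\le T}m_\tau+m_{T+1}\le\frac2q\,[W(J,T)+p^*(J)]\le\frac{|J|}{P^2}.\tag{4.7}$$

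Let $\chi_a$ be the reading of $(J,h,b,a)$, and let $A=A_i$ for the first gate $i$ of $J$. The function $A\chi_a$ vanishes where $E_J=0$, and it equals $\sum_la_lE_{J_l}$ except on misread guesses. Writing $\mathbf 1$ for the vector of ones, we obtain, for all $a$ and all $\tau\le T+1$,

$$\Big|\pi'_\tau[\omega_vA\chi_a]-\sum_la_lp_\tau(J_l)\Big|\le m_\tau,\tag{4.8a}$$

$$A\chi_a+A\chi_{\mathbf 1-a}=A\chi_{\mathbf 1}\le E_J.\tag{4.8b}$$

*(b) A trap which is missed.* For a calm part, let $\bar a_l$ be $g|J_l|/w(J_l)$ rounded down to a multiple of $1/q$. For the other parts let $\bar a_l=0$. The number being rounded is at most $1$ by Lemma 4.1. It is at least $g/(rP)\ge1/q$, because $w(J_l)\le r|J|$. Thus, for calm parts,

$$g|J_l|/2\le\bar a_lw(J_l)\le g|J_l|.\tag{4.9}$$

For $\tau\le t(J)$, let $l(\tau)$ be the least $l$ with $\tau\le t(J_l)$. A guess which is not lucky at time $\tau$ errs at the last gate of $J_{l(\tau)}$, so $p_\tau(J_l)=0$ for $l>l(\tau)$. Define

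$$y_\tau\triangleq\frac{\bar a_{l(\tau)}\,p_\tau(J_{l(\tau)})}{|J_1|},\qquad y'_\tau\triangleq\frac{\sum_{l<l(\tau)}\bar a_lp_\tau(J_l)+m_\tau}{|J_1|}+\Omega\lambda_\tau.$$

By (4.9), (4.5), (4.7) and Lemma 3.1(i),

$$\frac1N\sum_{\tau:\,l(\tau)=l}y_\tau\le g,\qquad\frac1N\sum_{\tau\le t(J)}y'_\tau\le P\cdot\frac gP+\frac1P+g\le3g.\tag{4.10}$$

For $l\ge1$, let $Y_l$ be the set of $\eta$ such that $N|\eta-\xi_\tau|\le2y_\tau$ for some $\tau$ with $l(\tau)=l$. Let $Y_0$ be the set of $\eta$ such that $N|\eta-\xi_\tau|\le2y'_\tau$ for some $\tau\le t(J)$. By (4.10), $Y_0$ has measure at most $3/16$, and each other $Y_l$ has measure at most $1/16$.

By Markov's inequality, the points which lie in $Y_l$ for more than half of the calm indices $l$ have measure at most $1/8$. Remove these points and $Y_0$ from $[0,1]$. What remains has measure greater than $1/2$.

To each remaining $\eta$, assign the vector $a$ with $a_l=\bar a_l\mathbf 1[\eta\notin Y_l]$. There are at most $2^P$ such vectors, so one of them is assigned on a set of measure at least $2^{-P-1}$. Fix this $a$. For $\eta$ in that set and $\tau\le t(J)$, it follows from (3.5) and (4.8a) that the traps of type $(J,h,b,a)$ satisfy

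$$\pi_\tau[\beta A]\le y_\tau\mathbf 1[\eta\notin Y_{l(\tau)}]+y'_\tau<N|\eta-\xi_\tau|.$$

By Lemma 3.1(iv), one of these traps is not found in the first $t(J)$ moves. Moreover, $a_l=\bar a_l$ for at least half of the calm indices, so by (4.9),

$$\sum_la_lw(J_l)\ge\theta g|J|/4=4\theta\gamma|J|.\tag{4.11}$$

*(c) The two chains below.* Let $v'$ be the chain below this trap, and let $v''$ be the chain below any trap of type $(J,h,b,\mathbf 1-a)$. We have $A_{v'},A_{v''}\le A$. For $\tau\le t(J)$, the function $A_{v'}$ vanishes on the support of $\pi'_\tau$. Hence (4.8a), (4.8b) and (4.11) give

$$\begin{aligned}|J|(U_{v'}+U_{v''})&\le W(J,T)-\frac1N\sum_{\tau\le t(J)}\pi'_\tau[\omega_vA\chi_a]\\&\le W(J,T)-4\theta\gamma|J|+m.\end{aligned}\tag{4.12}$$

Condition (3.3) at the first trap states that $u_{v'}\ge\pi^*[\omega_{v'}A]-1/P$, and similarly for $v''$. Adding these and using (4.8a) for the vector $\mathbf 1$, we obtain

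$$|J|(u_{v'}+u_{v''})\ge p^*(J)-m-2|J|/P.\tag{4.13}$$

By (4.8b) and (4.4), $u_{v'},u_{v''}\le1$. Applying (4.2) to $v'$ and $v''$, and then (4.12) and (4.13), we conclude that

$$W(J,T)\ge c_kp^*(J)+4\theta\gamma|J|-(1+c_k)m-4c_k|J|/P.$$

Since $c_k\le\gamma r$ and $P=8r\ge64$, each of the two subtracted terms is at most $\gamma|J|/2$. ■

**Proof of Theorem 4.1:** We prove (4.2) by induction on $k$. It is trivial if $k=0$ or $U_v\ge\gamma k$. Otherwise Lemma 4.1 gives $|\mathcal J|\le U_v/g<P$, so there is a first level-$S$ window $J^\circ$ which is not completed. Every guess in the support of $\pi^*$ with $A_v=1$ makes its first error in $\mathcal J\cup J^\circ$. Hence, by (4.4),

$$u_v\le p^*(\mathcal J)+1/P.$$

If $\mathcal J$ is empty, (4.2) follows. If not, sum (4.6) over the windows in $\mathcal J$ of the level given by Lemma 4.2:

$$U_v\ge W(\mathcal J,T)\ge c_kp^*(\mathcal J)+\gamma|\mathcal J|\ge\gamma k\,p^*(\mathcal J)\ge\gamma k(u_v-1/P).$$

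This proves (4.2). For the top chain, $U_v\le T/N$ and $u_v=1-\lambda_{T+1}\ge1/2$. Therefore $T/N>\gamma r/4=2^{-12}r$. ■

## 5. CONSTRUCTION OF THE MINIMAX PROBLEM

Measures on guesses have too many coordinates to serve as design parameters, so we first compress them.

**Lemma 5.1.** There is a map $\Phi$ from guesses to $\mathbb R^{n_0}$, independent of $s$, with $\ln n_0=O(P^2\ln^2P)$ and $\|\Phi(\sigma)\|\le\rho\triangleq\Omega\sqrt{2M}$, which has the following property. For each node $i$ there is a $\sqrt2$-Lipschitz affine function $f_i$, determined by the keys of $i$ and its ancestors, such that for every probability measure $\pi$,

$$\pi[\beta_iE_i]-\tfrac38\le f_i(\pi[\Phi])\le\pi[\beta_iE_i]-\tfrac18.\tag{5.1}$$

**Proof:** Apply Lemma A.1, with $16\Omega$ in place of $q$, to the set of strings of at most $M$ keys. Encode a string $\alpha$ by concatenating the coordinate vectors of its images under the maps, and normalizing. This gives unit vectors $e(\alpha)$, of dimension $O(\Omega^2M\ln R)$, with

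$$0\le\langle e(\alpha),e(\alpha')\rangle\le1/(8\Omega)\quad\text{for }\alpha\ne\alpha'.$$

Let $\sigma_{<i}$ and $\sigma_{\le i}$ be the strings read from $\sigma$ along the path to $i$, without and with $i$. Define

$$\Phi(\sigma)\triangleq\big(\beta_i(\sigma)e(\sigma_{<i}),\ \beta_i(\sigma)e(\sigma_{\le i})\big)_{i\in\mathcal N},$$

and, for $z=(z'_i,z''_i)_{i\in\mathcal N}$,

$$f_i(z)\triangleq\langle z'_i,e(s_{<i})\rangle-\langle z''_i,e(s_{\le i})\rangle-\tfrac14.$$

At $z=\Phi(\sigma)$, the two inner products exceed $\beta_iA_i$ and $\beta_i(A_i-E_i)$, respectively, by amounts in $[0,1/8]$. Averaging over $\pi$ gives (5.1). The bound on $n_0$ follows from (3.6). ■

**Proof of Theorem 2.1:** Choose $r=\lfloor c'\sqrt{\ln d}/\ln\ln d\rfloor$, with $c'$ a small absolute constant. If $d_0$ is large enough, then Lemma 3.1 applies, and (3.6) and Lemma 5.1 give

$$d\ge\max\{n_0,\ 64\rho^2,\ 2^{15}M\}.\tag{5.2}$$

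*(a) The problem.* Set $N=K/(4\varepsilon)$ and $\nu=\sqrt{32\varepsilon/(L-\mu)}$. Let $Z$ be the convex hull of the points $\Phi(\sigma)$. For $\mathcal W\subset\mathcal N$, define

$$F_{\mathcal W}(z,\eta)\triangleq\max\Big\{0,\ \max_{i\in\mathcal W}\,[f_i(z)-N|\eta-\eta_i|]\Big\},\tag{5.3a}$$

$$G_{\mathcal W}(y,\eta)\triangleq\min_{z\in Z}\{F_{\mathcal W}(z,\eta)+4\|y-z\|^2\}.\tag{5.3b}$$

Let $y(x)$ consist of the first $n_0$ coordinates of $(x-x_0)/\nu$, and let

$$\phi(x,\eta)\triangleq4\varepsilon\,G_{\mathcal N}(y(x),\eta)+\tfrac\mu2\|x-x_0\|^2.\tag{5.3c}$$

As a Moreau envelope, $G_{\mathcal N}(\cdot,\eta)$ is convex and has an $8$-Lipschitz gradient. Also $G_{\mathcal N}(y,\cdot)$ is $N$-Lipschitz. Hence $\phi$ satisfies Assumptions 2.1 and 2.2 for all keys and locations.

Using a triangulation of the polytope $Z$, fix a Borel map $z\mapsto\pi^z$ into the probability measures on guesses such that $\pi^z[\Phi]=z$.

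*(b) An $\varepsilon$-solution wins the game.* By (5.2), $\mu\le L/2$ and $\nu\rho\le D_0$. Thus $x_s\triangleq x_0+\nu(\Phi(s),0)$ belongs to $X$. Since $E_i(s)=0$, every $f_i$ is negative at $\Phi(s)$. Therefore

$$\hat\psi\le\psi(x_s)\le\mu\nu^2\rho^2/2=16\varepsilon\rho^2/(\kappa-1)\le\varepsilon.$$

Suppose that $\psi(x)\le\hat\psi+\varepsilon$. Then $G_{\mathcal N}(y(x),\eta)\le1/2$ for all $\eta$. Let $\bar z$ be the projection of $y(x)$ onto $Z$. Since $\|y(x)-z\|\ge\|\bar z-z\|$ for $z\in Z$, we have, for every $i$,

$$\tfrac12\ge G_{\mathcal N}(y(x),\eta_i)\ge f_i(\bar z)+\min_{t\ge0}(4t^2-\sqrt2\,t)=f_i(\bar z)-\tfrac18.$$

By (5.1), $\pi^{\bar z}$ satisfies (3.3).

*(c) A player can simulate the evaluations.* Consider a method which makes at most $Q\le2^{-13}rN$ evaluations. When it asks for $(x,\eta)$, let $\mathcal W$ be the set of found nodes. The player knows $F_{\mathcal W}$, because $\mathcal W$ contains the ancestors of its members.

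The player computes the minimizer $z$ in (5.3b) at $(y(x),\eta)$ and makes the move $(\pi^z,\eta)$. If this finds a node, the player updates $\mathcal W$ and repeats. Otherwise the player answers the method according to (5.3c), with $G_{\mathcal W}$ in place of $G_{\mathcal N}$. When the method returns $x$, the player names $\pi^{\bar z}$, as in (b). Adding idle moves if necessary, we may take the number of moves to be $T=Q+M$. By (5.2), $T\le2^{-12}rN$.

Suppose that (i)–(iv) of Lemma 3.1 hold. At a move which finds nothing, every $i\notin\mathcal W$ satisfies

$$N|\eta-\eta_i|\ge\pi^z[\beta_iE_i]>f_i(z).$$

The first inequality follows from the failure of (3.2) if $i$ is open, and from (ii) otherwise. Thus $F_{\mathcal N}=F_{\mathcal W}$ near $(z,\eta)$. The minimizer in (5.3b) is unique and depends continuously on $(y,\eta)$, and $F_{\mathcal N}\ge F_{\mathcal W}$ everywhere. It follows that $G_{\mathcal N}=G_{\mathcal W}$ near $(y(x),\eta)$. Hence every answer gives the correct germ of $\phi$.

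By Theorem 4.1 the player loses, so by (b) the method fails. Its probability of success on the random function (5.3c) is therefore at most $1/10$, and the same is true for at least one fixed function. Thus $Q(\varepsilon)>2^{-15}rK/\varepsilon$, which proves (2.2). ■

## 6. TWO RANDOMIZED DIAGONALIZATION ALGORITHMS

We now prove Theorem 2.2. Both algorithms combine the center of gravity method (see [Nem.1]) with constraint sampling in the manner of Clarkson [Cla.1]. They compute centroids, and we make no claim about their arithmetic cost. Auxiliary symbols from Sections 3–5 are reused with new meanings.

One evaluation gives the linearization $\ell$ of $\phi(\cdot,0)$ at $x_0$, and $\ell\le\psi\le\ell+\Delta/2$ on $X$. Let $\bar x$ minimize $\ell$ on $X$, and set $a=\ell(\bar x)$, $b=a+\Delta/2$ and $X_0=\{x\in X\mid\ell(x)\le b\}$. Then

$$a\le\hat\psi\le\psi(\bar x)\le b.\tag{6.1}$$

The set $X_0$, which stays fixed, has positive volume, and $\psi\le\hat\psi+\Delta$ on it.

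While $b-a>\varepsilon$, we perform a *stage* with $t=(a+b)/2$ and $\delta=(b-a)/4$. A stage either returns $x\in X$ with $\psi(x)\le t+\delta$, or concludes that $\hat\psi>t-\delta$. In both cases (6.1) is restored with $b-a$ multiplied by $3/4$. There are at most $2B$ stages, and $\sum1/\delta\le16/\varepsilon$.

Within a stage, let $\Gamma$ consist of the midpoints of $\lceil2K/\delta\rceil$ equal subintervals of $[0,1]$. It suffices to find $x$ with $\phi(x,\cdot)\le t+\delta/2$ on $\Gamma$. We maintain a working set $V\subset\Gamma$, initially empty, and a closed convex set $Y$ with $\{x\in X\mid\psi(x)\le t\}\subset Y\subset X_0$. When $\phi(y,\eta)>t$, a *cut* intersects $Y$ with the set on which the linearization of $\phi(\cdot,\eta)$ at $y$ is at most $t$.

**Proposal Procedure 6.1.**

*Step 1:* If $Y$ has volume zero, or $B$ cuts have been made in this stage, end the stage with the conclusion $\hat\psi>t-\delta$.

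*Step 2:* Evaluate $\phi(y,\cdot)$ on $V$ and on a test set specified below, where $y$ is the centroid of $Y$.

*Step 3:* If some value exceeds $t$, make a cut and go to Step 1. Otherwise propose $y$. ■

To justify Step 1, we use the fact that a half-space which excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [Gru.1]. If $\hat\psi\le t-\delta$ and $\hat x$ solves $\mathbf P$, then $Y\supset\hat x+(\delta/\Delta)(X_0-\hat x)$. This set has volume greater than $(1-1/e)^B\operatorname{vol}X_0$.

**Proof of (2.3a):** Start each stage with $Y=X_0$. Use the midpoints of $\lceil K/(B\delta)\rceil$ equal subintervals as the test set. Every proposal then satisfies $\psi(y)\le t+\rho$, where $\rho\triangleq\min\{B\delta,K\}$.

Let $\Lambda=\ln(1+42B^3)$. Obtain a proposal and perform $\lceil2K(\Lambda+1)/\delta\rceil$ rounds. In round $\tau$, evaluate $\phi(y_\tau,\eta)$, where $y_\tau$ is the current proposal and $\eta$ is uniform in $\Gamma$. If the value exceeds $t$, add to $V$ all points of $\Gamma$ within $\rho/K$ of $\eta$, make a cut, and obtain a new proposal. Return the average of the $y_\tau$. At all times $\#V\le B(4B+3)\le7B^2$.

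Fix $\eta_0\in\Gamma$, and let $v_\tau\triangleq\max\{\phi(y_\tau,\eta_0)-t,0\}/K\le\rho/K$. Every grid point at distance less than $v_\tau$ from $\eta_0$ has value above $t$. Hence $\eta_0$ enters $V$ in round $\tau$ with conditional probability at least $v_\tau$. In all rounds after it enters, $v_\tau=0$. Thus

$$\mathbf 1[\eta_0\notin V\text{ after round }\tau]\,\exp(v_1+\dots+v_\tau)$$

is a supermartingale with initial value $1$. Stop it when the sum reaches $\Lambda$ or the stage ends.

Let $\alpha$ be the probability that the sum reaches $\Lambda$ with $\eta_0$ still outside $V$, and let $\alpha'$ be the probability that $\eta_0$ ever enters $V$. Then $1\ge\alpha e^\Lambda+1-\alpha-\alpha'$. The numbers $\alpha'$ sum over $\Gamma$ to at most $7B^2$, so the numbers $\alpha$ sum to at most $1/(6B)$.

Except with this probability, $\sum_\tau v_\tau\le\Lambda+1$ for every $\eta_0$. By convexity, the average then satisfies $\phi\le t+\delta/2$ on $\Gamma$. Hence all stages succeed with probability at least $2/3$. Each tests at most $B$ centroids and uses $O((K/\delta)\ln B+B^3)$ evaluations. Summing over the stages gives (2.3a). ■

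**Proof of (2.3b):** Start each stage by evaluating $\phi(\bar x,\cdot)$ on $\Gamma$. Let $Y$ be the set of $x\in X_0$ with $\|x-\bar x\|^2\le32\delta/\mu$ at which all the resulting linearizations are at most $t$. By strong convexity and (6.1), $Y$ contains $\{x\in X\mid\psi(x)\le t\}$. By smoothness, $\phi\le t+\rho$ on $Y\times\Gamma$, where now $\rho\triangleq16\kappa\delta$.

Let $m$ be the least positive integer with $2^m\ge32\kappa(m+1)$. Obtain proposals $y_1,\dots,y_{2^m}$ and return their average. Between proposals we scan dyadic blocks, a device familiar from the maintenance of partial sums (see, e.g., [Dwo.1]). After $y_\tau$, for each $j\in\{0,\dots,m-1\}$ such that $2^j$ divides $\tau$, let $\bar y$ be the average of the last $2^j$ proposals. Evaluate $\phi(\bar y,\cdot)$ at the midpoints of $\lceil2^jK/\rho\rceil$ equal cells. Whenever a value exceeds $t+2^{-j-1}\rho$, add the points of $\Gamma$ in that cell to $V$. Points in such cells have $\phi(\bar y,\eta)>t$, and all others have $\phi(\bar y,\eta)\le t+2^{-j}\rho$.

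Fix $\eta\in\Gamma$. Let $\tau$ be the index after which it enters $V$, or $2^m$ if it never does. Later proposals have $\phi\le t$ at $\eta$, and $y_\tau$ has $\phi\le t+\rho$. The indices $1,\dots,\tau-1$ split into at most $m$ dyadic blocks, each scanned without adding $\eta$. By convexity, the returned point satisfies

$$\phi(x,\eta)\le t+(m+1)2^{-m}\rho\le t+\delta/2.$$

The initial evaluations and the scans cost $O(m^2K/\delta+2^m)$ per stage.

A stage tests at most $B+2^m$ centroids. For each test, draw $\lceil\sqrt{\#\Gamma}\,\ln(6B(B+2^m))\rceil$ fresh uniform points of $\Gamma$. With probability at least $2/3$, no proposal in any stage has $\phi>t$ at more than $\sqrt{\#\Gamma}$ grid points. By convexity, every point of $V$ has $\phi>t$ at some proposal, so in this event $\#V\le2^m\sqrt{\#\Gamma}$. We abort if this bound is exceeded. For fixed data, all the tests together then cost $O(\varepsilon^{-1/2}\ln^3(1/\varepsilon))$. Since $m=O(\ln2\kappa)$, summing over the stages gives (2.3b). ■

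## 7. CONCLUSION

We have shown that, for smooth convex minimax problems which are Lipschitz in an index ranging over an interval, finding a design can cost an unbounded multiple of checking one. At high accuracy, and counting evaluations only, randomization reduces the dependence of He and Polak's strategies on the condition number to a polylogarithmic factor. No method can remove this dependence uniformly in the dimension.

Our bounds do not match. In Corollary 2.1, the exponent of the logarithm lies between $1/2$ and $2$ in terms of $\kappa$, and between $1/2$ and $1$ in terms of $n$. The lower bound is also a worst-case statement about Lipschitz families, and it does not limit methods which exploit further structure, such as rational dependence on frequency.

## 8. APPENDIX: TECHNICAL RESULTS

The first lemma is the standard random construction of a code.

**Lemma A.1.** Let $\mathcal A$ be a finite set with at least two elements, and let $q\ge2$ be an integer. There is a list of $k=\lceil6q\ln\#\mathcal A\rceil$ maps $\mathcal A\to\{1,\dots,q\}$ such that any two distinct elements have equal images under at most $2k/q$ of them.

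**Proof:** Choose the maps independently and uniformly. By Chernoff's bound, a given pair violates the conclusion with probability at most $e^{-k/(3q)}\le(\#\mathcal A)^{-2}$. There are fewer than $(\#\mathcal A)^2$ pairs. ■

**Proof of Lemma 3.1:** Condition on the player's random choices. The test (3.2) for an open node involves only its own location and keys already disclosed. Hence, given the history before a move, the undisclosed keys and locations are independent. Each such key is uniform. Each such location is uniform on the set not excluded by earlier tests, which is all of $[0,1]$ for a node that has never been open.

(i) It follows that $\mathbb E\lambda_\tau\le M/R$. By Markov's inequality, (i) fails with probability at most $(\Omega P/g+2)M/R$.

(ii) For the nodes in question, $\pi_\tau[\beta_iE_i]\le\Omega\lambda_\tau$. Given the history, $\eta_i$ is uniform and independent of $\lambda_\tau$. Hence (ii) fails with probability at most $TM(2\Omega/N)(M/R)\le2P\Omega M^2/R$.

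(iii) Fix a gate $i$, all keys, and all locations other than $\eta_i$. Up to and including the move which finds $i$, the moves coincide with those of the run in which $i$ is never found. The values of $\eta_i$ which make $i$ fast therefore lie in fixed intervals of total length at most $1/2$. Whether the earlier gates of the chain are fast does not depend on $\eta_i$. Thus the number of fast gates in a level-$0$ window is stochastically dominated by a binomial variable with parameters $P^4$ and $1/2$. By Hoeffding's inequality, (iii) fails with probability at most $M\exp(-P^4/8)$.

(iv) Fix a chain and a type, and let $\theta=2^{-P-1}$. Each move made after the ancestors of these traps have been found excludes the interval of locations satisfying (3.2). Let $y$ be the measure of the part of $[0,1]$ not yet excluded. This part contains the set in (iv). Let $k$ be the number of these traps not yet found. Define $\Psi=(1-\theta/y)^k$ if $y\ge\theta$, with $0^0=1$, and $\Psi=0$ otherwise.

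Suppose that the next move reduces $y$ to $y'\ge\theta$. Each of the $k$ traps independently remains unfound with probability $y'/y$. The conditional expectation of the new value of $\Psi$ is therefore

$$\Big[1-\frac{y'}y+\frac{y'}y\Big(1-\frac\theta{y'}\Big)\Big]^k=\Big(1-\frac\theta y\Big)^k.$$

Thus $\Psi$ is a nonnegative supermartingale with initial value $(1-\theta)^{4^P}\le\exp(-2^{P-1})$. It reaches $1$ if (iv) fails for this type. Hence (iv) fails with probability at most $M\exp(-2^{P-1})$.

By (3.6) and $R=2^{P^3}$, all four bounds tend to zero as $r\to\infty$. ■
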